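# Graph-Cut Moves Can Take Exponential Time to Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long move making algorithms for discrete random fields take to converge. We show that $\alpha$-expansion can need $2^{\Omega(n)}$ iterations on a 4-connected grid of $n$ pixels. This holds for the Potts model with three labels, equal edge weights and unary potentials of $O(n)$ bits, starting from a constant labelling, whatever the order of the labels in each sweep. Random noise of size $O(1/n)$ in the unary potentials still permits $2^{\Omega(\sqrt n)}$ iterations, if the initial labelling may depend on the noise.

For arbitrary graphs and weights we obtain a dichotomy over all fixed rational semi-metrics. Either the global minimum can be found in polynomial time, or it is PLS-hard even to find a local minimum for swap moves, and likewise for expansion moves. A truncated convex model is on the hard side exactly when the truncation destroys convexity. Exponential running time and PLS-hardness also hold for the range moves of Kumar and Torr, when the label set contains three disjoint ranges.

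## 1 Introduction

Many problems in Computer Vision are solved by minimizing the energy of a pairwise random field. A *labelling* $f$ gives each of $n$ variables a label from $\{0,\dots,h-1\}$, and its energy is

$$Q(f)=\sum_a\theta_a(f(a))+\sum_{(a,b)\in\mathcal E}w_{ab}\,\rho(f(a),f(b)),\qquad w_{ab}\ge0. \tag{1}$$

The unary potentials $\theta_a$ are arbitrary. The function $\rho$ is a *semi-metric*: it is symmetric, non-negative, and zero exactly on equal labels. The Potts model has $\rho(\alpha,\beta)=[\alpha\ne\beta]$, where brackets denote an indicator. A truncated convex model has $\rho(\alpha,\beta)=\min\{d(\alpha-\beta),M\}$, where $M>0$ and $d$ is even and convex with $d(0)=0<d(1)$.

Move making algorithms minimize (1) by local search over exponentially large neighbourhoods. An *$\alpha$-expansion* gives the label $\alpha$ to any set of variables. An *$\alpha\beta$-swap* redistributes the labels $\alpha$ and $\beta$ among the variables that carry them. One st-MINCUT finds the best $\alpha\beta$-swap, or the best $\alpha$-expansion if $\rho$ is a metric [1].

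A *descent* is a sequence of moves, not necessarily optimal, along which the energy never increases. A labelling is *expansion-stable* if no expansion lowers its energy, and *swap-stable* if no swap does.

| Step | Action |
|---|---|
| **Initialization** | Choose a labelling, typically $f\equiv0$. |
| **Iteration** | Make a *sweep*: for every label $\alpha$, in any order, replace $f$ by an optimal $\alpha$-expansion of $f$. |
| **Termination** | Stop when $f$ is expansion-stable. |

Table 1: *The $\alpha$-expansion algorithm.*

Each iteration takes polynomial time, and a few sweeps usually suffice in practice. We ask whether a polynomial number always suffices, and whether any other method can find a stable labelling quickly.

### 1.1 Related Work

Boykov, Veksler and Zabih [1] introduced swaps and expansions, and bounded the energy of expansion-stable labellings. Gupta and Tardos [5] used moves over an interval of labels for the truncated linear metric. Kumar and Torr [10] (see also [11]) extended these moves to truncated convex models. At convergence, their algorithm matches the guarantees then known for the linear programming relaxation. Lang *et al.* [12] showed that expansion-stable Potts labellings are global minima of perturbed energies.

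These results describe the quality of stable labellings. The time needed to reach one is polynomial when the energies are polynomially bounded integers. We know of no earlier superpolynomial lower bound for these algorithms.

The complexity of local search is captured by the class PLS [7]. For Max-Cut with single flips, finding a local optimum is PLS-complete, descents can be exponentially long, and finding a reachable local optimum is PSPACE-hard [15]. Results for bounded degree appear in [3, 6, 14]. Michel and Scott [14] also showed that flipping up to three vertices at a time can take $2^{\Omega(\sqrt n)}$ steps after random perturbation. Lower bounds for such small moves do not carry over to graph cuts, which can change all the variables at once. With two labels, for example, one sweep of $\alpha$-expansion finds a global minimum.

We borrow several ideas. Chains of gadgets, each driving the next several times, are standard in these lower bounds, and ours was suggested by the chain in [14]. Alternating between copies of a circuit goes back to [9, 15]. The encoding of computations by independent sets is that of [4]. The boundary in our dichotomy is the one found by Kolmogorov and Živný [8] for *global* minimization.

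### 1.2 Our Results

A *uniform grid energy* is a three-label Potts energy on a rectangular 4-connected grid with every $w_{ab}=1$. Below, $c>0$ is an absolute constant.

**Theorem 1.** *Each of the following holds for an infinite family of uniform grid energies with $n$ pixels and rational unary potentials of $O(n)$ bits.*

*(a) From a suitable labelling, every descent by expansions to an expansion-stable labelling has at least $2^{cn}$ moves.*

*(b) From $f\equiv0$, the $\alpha$-expansion algorithm makes at least $2^{cn}$ sweeps, however it orders the labels in each sweep and however it breaks ties.*

The finely tuned numbers in Theorem 1 can be replaced by noise.

**Theorem 2.** *There is an infinite family of uniform grid energies, with unary potentials bounded by an absolute constant, that has the following property. Let $0<\sigma\le1/(5n)$, and add independent noise, uniform on $[-\sigma,\sigma]$, to every $\theta_a(\alpha)$. With probability at least $1-2^{-c\sqrt n}$, there is a labelling from which every descent by expansions to an expansion-stable labelling has at least $2^{c\sqrt n}$ moves.*

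For ordered pairs of distinct labels $P=(\alpha,\beta)$ and $P'=(\alpha',\beta')$, put

$$J(P,P')=\rho(\alpha,\beta')+\rho(\beta,\alpha')-\rho(\alpha,\alpha')-\rho(\beta,\beta').$$

Call $\rho$ *twisted* if there are pairs $P_0,\dots,P_t$ such that every $J(P_{j-1},P_j)$ is positive and $P_t$ is the reverse of $P_0$.

**Theorem 3.** *Fix a rational semi-metric $\rho$. Let the graph, the weights and the unary potentials be the input, with numbers written in binary.*

*(a) If $\rho$ is not twisted, a global minimum can be found in polynomial time.*

*(b) If $\rho$ is twisted, finding a swap-stable labelling is PLS-complete. Finding an expansion-stable labelling is PLS-hard, and is PLS-complete if $\rho$ is a metric.*

*(c) If $\rho$ is twisted, it is PSPACE-hard to find a stable labelling of either kind that is reachable from a given labelling by a descent of swaps and expansions. On some inputs, every such descent has $2^{n^{\Omega(1)}}$ moves.*

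Part (a) is known [2, 8], and is included to complete the dichotomy.

**Corollary 4.** *Fix a rational truncated convex model.*

*(a) It is twisted if and only if $\min\{d,M\}$ is not convex on $\{1-h,\dots,h-1\}$.*

*(b) Suppose $d(L)\ge M$ and $h\ge3L$, and consider the algorithm of [10] with intervals of length $L$. From a suitable labelling it can need $2^{\Omega(n)}$ iterations on 4-connected grids with equal weights. For arbitrary graphs and weights, finding a labelling at which it terminates is PLS-hard.*

Section 2 builds a small planar energy with long descents. Section 3 turns it into Theorems 1 and 2. Section 4 proves Theorem 3 and Corollary 4.

## 2 Description of the Construction

Expansions are not reversible: two variables can leave different labels for a common one in a single move, but cannot return in a single move. We use this to build gears that turn in one direction only, and we couple $k$ of them in the ratio $3:1$.

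Throughout, we restrict a variable to a *list* of labels by giving the other labels a prohibitive unary cost. This cost is large enough that replacing a forbidden label by an allowed one always lowers the energy by more than 1. A constant suffices when degrees, weights and the remaining potentials are bounded.

### 2.1 Graph Construction

The labels are the residues modulo 3. Gear $i\in\{1,\dots,k\}$ has nine variables, described by bits $q^i_r$ with $r\in\mathbb Z_9$. The variable with bit $q^i_r$ has the label $r-q^i_r \bmod 3$, and its third label is forbidden.

**Representing the Gears.** Define

$$H=\sum_{i=1}^k\sum_{r\in\mathbb Z_9}\big(4q^i_rq^i_{r+4}-2q^i_r\big)+\sum_{i=2}^k\sum_{r\in\{0,3,6\}}[q^{i-1}_0\ne q^i_r]. \tag{2}$$

This is a Potts energy with weights 4 and 1. Indeed, a Potts edge between $q^i_r$ and $q^i_{r+4}$ costs $1-q^i_{r+4}+q^i_rq^i_{r+4}$, which equals the product up to unary terms. The variables in the second sum all encode their bits by the same labels.

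Gear $i$ is *in position* $s\in\mathbb Z_9$ if its bits equal 1 exactly at $s,s+1,s+2,s+3$. In that case

$$[s=r]=1-q^i_{r-1}-q^i_{r+4}.$$

**Representing the Drift.** Let $\varphi(0)=0$ and $\varphi(r)=9-r$ for $1\le r\le8$. Define

$$D=\sum_{i=1}^k9^i\sum_{r\in\mathbb Z_9}\varphi(r)\big(1-q^i_{r-1}-q^i_{r+4}\big). \tag{3}$$

Thus $D=\sum_i9^i\varphi(s_i)$ when the gears are in positions $s_1,\dots,s_k$. The function $D$ is a sum of unary terms. Its coefficients have absolute value at most $16\cdot9^k$, and these absolute values sum to at most $9^{k+2}$. Our energy is

$$Q_k=H+9^{-k-3}D.$$

### 2.2 Properties of the Construction

Call the minimizers of $H$ *ground states*.

**Lemma 1.** *The ground states are the labellings in which every gear $i$ is in some position $s_i$ and*

$$s_{i-1}\in\{6,7,8,0\}\iff s_i\equiv0\pmod3\qquad(2\le i\le k). \tag{4}$$

*Every other labelling has a value of $H$ that is larger by at least 1.*

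*Proof.* The edges $\{r,r+4\}$ form a 9-cycle. Clearing a bit that is adjacent to another set bit lowers the first sum in (2). So the contribution of a gear to that sum is least on the maximum independent sets of the cycle, which are the nine positions. The contribution is $-8$ there and at least $-6$ elsewhere.

In position $s_i$, two of $q^i_0,q^i_3,q^i_6$ are set if $3\mid s_i$, and one is set otherwise. The three coupling terms therefore cost 1 if $q^{i-1}_0=[3\mid s_i]$, and 2 otherwise. Hence gear $i\ge2$ and its coupling terms contribute $-7$ in the first case, and at least $-6$ in all other cases.

Finally, $q_0^{i-1}=1$ exactly in positions $6,7,8,0$. All these conditions can hold together, for example at $(1,\dots,1)$. ∎

**Lemma 2.** *An expansion between ground states leaves each gear in place or advances it by one position. The step from $s$ to $s+1$ is an expansion of the label $s\bmod3$.*

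*Proof.* The step clears $q_s$ and sets $q_{s+4}$, and both variables receive the label $s$. Every other change of position hands out two different labels. A change by $2$, $3$ or $4$ clears $q_s$ and $q_{s+1}$. A change by $-2$, $-3$ or $-4$ clears $q_{s+2}$ and $q_{s+3}$. A change by $-1$ gives the label $s$ to $q_{s+3}$ and the label $s-2$ to $q_{s-1}$. ∎

**Lemma 3.** *From every ground state other than $(0,\dots,0)$, some expansion leads to a ground state and lowers $D$ by at least 9.*

*Proof.* Let $j$ be the least index with $s_j\notin\{0,5\}$, or let $j=k$ if there is none. By (4) and downward induction, $s_1,\dots,s_{j-1}$ all equal 0 if $3\mid s_j$, and all equal 5 otherwise. In particular, $s_j\ne0$.

If $s_j\equiv1\pmod 3$, advance gear $j$ alone. Otherwise advance gears $1,\dots,j$ together. The positions of the moving gears are congruent modulo 3, so this is an expansion.

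Condition (4) is preserved among gears $1,\dots,j$. In the first case, $s_j$ remains a non-multiple of 3. In the second, the lower gears go from 0 to 1 as $s_j$ leaves a multiple of 3, or from 5 to 6 as it reaches one. If $j<k$, then $s_j\notin\{0,5\}$, so $q^j_0$ is unchanged and (4) also holds between gears $j$ and $j+1$.

The change in $D$ is at most $-9^j+8\sum_{i=1}^{j-1}9^i=-9$. ∎

**Lemma 4.** *A sequence of expansions through ground states from $(1,\dots,1)$ to $(0,\dots,0)$ has at least $3^{k+1}-1$ moves.*

*Proof.* By Lemma 2, gear $i$ makes $9r_i-1$ single steps for some integer $r_i\ge1$. It arrives at a multiple of 3 exactly $3r_i$ times. Gear $i-1$ enters $\{6,7,8,0\}$ exactly $r_{i-1}$ times. By (4), $r_{i-1}=3r_i$, so $r_1\ge3^{k-1}$. ∎

The drift term of $Q_k$ varies by at most $1/9$. By Lemma 1, a descent from $(1,\dots,1)$ therefore stays among the ground states. By Lemma 3, it can become expansion-stable only at $(0,\dots,0)$. So a descent by expansions needs at least $3^{k+1}-1$ moves to become stable.

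## 3 Uniform Grids

### 3.1 Equal Weights

Consider a planar Potts energy with lists and integer weights. Let the integer $C$ bound its degrees, its weights and the absolute values of its unary potentials on allowed labels. We replace each variable $u$ by a region $B_u$ of pixels of thickness $K$, where $K$ is large in terms of $C$.

**Drawing the Regions.** A planar graph can be drawn with vertices as horizontal bars at distinct heights and edges as vertical segments, without crossings. Any two vertices on a common face can be made the top and bottom bars [16].

Scale such a drawing and thicken each bar to height $K$. Replace each edge $uv$ by two vertical arms of width $K$ and length at least $K$, one attached to each bar. Offset the arms so that their ends touch in exactly $w_{uv}$ columns. The region $B_u$ consists of the bar of $u$ and its arms. It is a union of $K\times K$ squares, any two of which are connected by unit shifts inside $B_u$. Call the grid edges between different regions *contacts*.

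The pixels of $B_u$ inherit the list of $u$ and share its unary potential on allowed labels equally. All other pixels have the list $\{0\}$. Their edges to the regions act as unary terms, which we cancel. On allowed labellings that are constant on every region, the uniform grid energy now equals the original energy plus a constant.

**Lemma 5.** *Suppose that the pixels outside the regions have label 0, and that $B_u$ carries at least two labels, all allowed. Then giving all of $B_u$ one of these labels lowers the energy by at least $1/2$.*

*Proof.* Let $\delta$ be the number of edges inside $B_u$ whose ends disagree, and put $\delta_0=C^2+2C$. Relabelling $B_u$ saves $\delta$. It costs at most $C^2$ on contacts and $2C$ in unary terms. So any of the labels works if $\delta>\delta_0$.

Suppose that $\delta\le\delta_0<K$. Every square then has a constant row and a constant column, so all its constant rows and columns carry the same label. Two squares that differ by a unit shift have a constant line of length $K+1$ in their union. Hence this label, say $\beta$, is the same for all the squares.

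A pixel not labelled $\beta$ has a disagreeing edge in its row and another in its column, within any square that contains it. There are thus at most $\delta^2$ such pixels. Each contact at such a pixel accounts for its own vertical disagreeing edge, in the end square of its arm. At least one disagreeing edge is horizontal, so there are at most $\delta-1$ such contacts. Relabelling by $\beta$ therefore gains at least $1-2C\delta_0^2/K^2$, which is at least $1/2$ for large $K$. ∎

**Proof of Theorem 1(a).** Gear $i$, together with $q_0^{i-1}$, forms a subdivision of the complete graph on four vertices. In it, $q_0^i$ and $q_0^{i-1}$ are adjacent. Draw this graph with these two vertices as its extreme bars, and stack the drawings. The result is a grid of constant width with $n=\Theta(k)$ pixels.

By Lemmas 1 and 5, the grid version of $H$ has the same ground states as $H$, and all other labellings cost at least $1/2$ more. Add the drift, shared equally within each region. The argument at the end of §2.2 now applies unchanged. ∎

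### 3.2 The Constant Initial Labelling

We attach to each variable a timer that holds it at a chosen label and later releases it.

Let $Q$ be a three-label Potts energy with lists of size two, and let $g$ be an allowed labelling. Let the integer $W$ exceed every change in $Q$ caused by moving one variable within its list. For each variable $u$, put $\beta=g(u)$, choose $\gamma\in\{1,2\}\setminus\{\beta\}$, and add a path $y_1,\dots,y_7,z,u$ as follows.

- The list of $y_j$ is $\{0,\gamma\}$ for odd $j$ and $\{0,3-\gamma\}$ for even $j$. The list of $z$ is $\{\beta,\gamma\}$.
- The edges $y_jy_{j+1}$, $y_7z$ and $zu$ have weights $16W$, $4W$ and $W$ respectively.
- Label 0 costs $24W$ at $y_1,\dots,y_6$ and $8W$ at $y_7$. Label $\gamma$ costs $2W$ at $z$ and an additional $W$ at $u$.

**Lemma 6.** *Run $\alpha$-expansion on the enlarged energy from $f\equiv0$. After two sweeps, the original variables are labelled by $g$. They then follow a descent for $Q$, which ends at an expansion-stable labelling of $Q$.*

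*Proof.* We first show that the non-zero $y_j$ form a prefix of the path, which never shrinks and grows by at most one variable per move. An edge $y_jy_{j+1}$ saves $16W$ exactly when both of its ends are 0.

Returning a set of prefix variables to 0 costs at least $8W$ per variable, since each regained edge can be charged to its end of smaller index. In an expansion of label 1 or 2, the eligible $y_j$ are pairwise non-adjacent. The first zero variable gains $8W$ by moving, and any later one loses $8W$. The edge $y_7z$ alters these amounts by at most $4W$. This proves the claim. It also shows that the algorithm cannot stop while $y_7=0$.

In particular, $y_7=0$ throughout the first six moves. While $y_7=0$, the variable $z$ strictly prefers $\beta$, whatever the label of $u$. Once $y_7=\gamma$, it strictly prefers $\gamma$. While $z=\beta$, the variable $u$ strictly prefers $\beta$. Thus $z=\beta$ after one sweep and $u=\beta$ after two, and $u$ keeps this label until $z$ changes permanently to $\gamma$. From then on, the terms added at $u$ sum to the constant $W$.

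Consider any move after the second sweep. Undoing it on the original variables gives another expansion, with the same value of the added terms. Since the move was optimal, it did not increase $Q$. At termination every $z$ equals its $\gamma$, so the original variables are expansion-stable for $Q$. ∎

**Proof of Theorem 1(b).** Apply Lemma 6 to $Q_k$, with $g$ the ground state $(1,\dots,1)$. Here $W$ is an absolute constant, so the enlarged graph can be drawn as in §3.1 with $\Theta(k)$ pixels.

Optimal expansions on the grid keep every region constant. Indeed, they never introduce a forbidden label, and they replace a forbidden label whenever the expanded label is allowed. In the remaining case, a split region would carry only its old label and the expanded label, and Lemma 5 would give a better expansion. The run on the grid is therefore a run on the enlarged graph. By Lemma 6 and §2.2, it has at least $3^{k+1}-1$ moves. ∎

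### 3.3 Noisy Unary Potentials

We now omit the drift and assemble it from the noise. We use the following theorem of Lueker [13]. For $m$ independent uniform samples from $[-1,1]$, with probability $1-e^{-\Omega(m)}$, every number in $[-1/2,1/2]$ is within $e^{-\Omega(m)}$ of a subset sum.

**Proof of Theorem 2.** Let $m$ be a large constant multiple of $k$. Consider a variable $u$ of $H$, with list $\{\alpha,\beta\}$ and third label $\gamma$. Attach to it a path of $m$ copies $u_1,\dots,u_m$, with the same list and unit weights. Give each copy $u_j$ a *switch* and a *satellite*.

The switch is a path $p,p',p''$, whose variables encode the bits $(0,1)$ by the labels $(\gamma,\alpha)$, $(\gamma,\beta)$ and $(\alpha,\beta)$ respectively. Edges of weight 2, with unary corrections, charge 1 for each pair of unequal neighbouring bits. The two states of zero cost are $(\gamma,\gamma,\alpha)$, called *off*, and $(\alpha,\beta,\beta)$, called *on*. No expansion leads from either state to the other.

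The satellite $v$ may take any label, and contributes

$$[v\ne u_j]+4[v\ne p]+4[v=\alpha]+2[v=\gamma]+[p=\gamma].$$

The minimum is 4 in both states of the switch. It is attained only at $v=u_j$ when the switch is on, and only at $v=\gamma$ when it is off.

A ground state of the enlarged energy is thus a ground state of $H$ together with any setting of the switches. Expansions between ground states preserve the setting. Every expansion of the gears extends to the copies and the satellites.

To draw this graph, give each $u$ a pendant vertex in §3.1. Replace the bar of that vertex by a stack of $m$ fixed drawings, lengthening the edges that pass its height. The grid has $n=\Theta(k^2)$ pixels. Each satellite occupies $O(1)$ pixels, and each $u$ together with its copies occupies $O(m)$ pixels.

By Lemma 5, labellings other than ground states cost at least $1/2$ more than ground states. The noise changes any energy difference by at most $2\sigma n<1/2$. Hence descents from ground states stay among the ground states.

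Let $A_u$ be the set of switches of $u$ that are on, and let $q_u$ be the bit of $u$. On ground states with this setting, the noisy energy is

$$\text{const}+\sum_uq_u\Big(\zeta_u+\sum_{j\in A_u}\xi_{u,j}\Big). \tag{5}$$

Here $\zeta_u$ is a sum of $O(m)$ noise terms, from $u$ and its copies. The $\xi_{u,j}$ come from the satellites and are independent. Each is a sum of at least two, and boundedly many, uniform terms. Its density is therefore $\Omega(1/\sigma)$ on $[-\sigma,\sigma]$, so its law is a mixture in which the uniform law on $[-\sigma,\sigma]$ has constant weight.

For each $u$, the following statements hold with probability $1-e^{-\Omega(m)}$, by Hoeffding's inequality and Lueker's theorem.

- The $\xi_{u,j}$ include two disjoint groups of $m'=\Omega(m)$ samples from the uniform component.
- In the first group, the positive samples sum to at least $\sigma m'/8$ and the negative samples sum to at most $-\sigma m'/8$.
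- We have $|\zeta_u|+\sigma\le\sigma m'/8$.
- The subset sums of the second group approximate every number in $[-\sigma/2,\sigma/2]$ to within $\sigma e^{-\Omega(m)}$.

Take any target in $[-\sigma,\sigma]$. Adding samples of one sign from the first group brings the coefficient of $q_u$ in (5) within $\sigma/2$ of the target. The second group reduces the error to $\sigma e^{-\Omega(m)}$.

As targets, take the coefficients of $\varepsilon D$, where $\varepsilon=\sigma/(16\cdot9^k)$. If $m/k$ is large enough, then with probability $1-e^{-\Omega(k)}$ all $9k$ errors are at most $\varepsilon/(2k)$. Every move from Lemma 3 then lowers (5) by at least $9\varepsilon-9\varepsilon/2>0$. Start from $(1,\dots,1)$ with this setting of the switches, and apply Lemma 4. ∎

## 4 General Semi-Metrics

Write $\bar P$ for the reverse of a pair $P$. The function $J$ is symmetric, and satisfies $J(P,P)>0$ and $J(P,\bar P')=-J(P,P')$.

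**Proof of Theorem 3(a).** Join two pairs when $J$ is positive on them. Reversal is an automorphism of this graph, and it fixes no component because $\rho$ is not twisted. Choose one component from each two that reversal exchanges. Their union $\mathcal T$ contains exactly one orientation of every pair of labels, and $J\ge0$ on $\mathcal T\times\mathcal T$.

Define commutative, idempotent operations by $\alpha\sqcap\beta=\alpha$ and $\alpha\sqcup\beta=\beta$ for $(\alpha,\beta)\in\mathcal T$. Every term $\psi$ of (1) then satisfies $\psi(x\sqcap y)+\psi(x\sqcup y)\le\psi(x)+\psi(y)$. Such operations are called a symmetric tournament pair, and sums of terms satisfying this inequality can be minimized in polynomial time [2]. ∎

### 4.1 Graph Construction

Now let $\rho$ be twisted. We reduce from the following problem. A Boolean circuit with $G$ gates, counting its inputs, computes two maps

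$$\mathrm{next}:\{0,1\}^N\to\{0,1\}^N,\qquad \mathrm{val}:\{0,1\}^N\to\{0,\dots,2^N-1\}.$$

Its gates have fan-in at most two. For every $y$, either $\mathrm{next}(y)=y$ or $\mathrm{val}(\mathrm{next}(y))>\mathrm{val}(y)$, which the circuit can enforce by a comparison. Finding a fixed point of $\mathrm{next}$ is the generic PLS-complete problem [7].

**Representing Bits.** A variable with the ordered list $P$ encodes 0 by its first label and 1 by its second. Between bits $x,x'$ with lists $P,P'$, the distance $\rho$ equals $-J(P,P')xx'$ plus unary terms. So if $J(P,P')>0$, we can realize any function of $x,x'$ whose coefficient of $xx'$ is negative. In this section, forbidden labels cost more than the whole range of the remaining energy.

Extend the twist periodically by $P_{j+t}=\bar P_j$, and write $P_0=(\alpha,\beta)$. Call a variable *principal* if it uses the labels $\alpha,\beta$. Reading it with the list $P_t$ instead of $P_0$ negates its bit.

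A *wire* is a path whose lists follow the periodic sequence for $t$ or $2t$ steps, starting at $P_0$ or $P_t$. Wires can join any two principal variables, each read in either way.

**Lemma 7.** *No swap or expansion changes all the bits of a wire from 0 to 1, or all from 1 to 0.*

*Proof.* A wire contains the lists $(\alpha,\beta)$ and $(\beta,\alpha)$. Such a move would hand out both $\alpha$ and $\beta$, so it would be an $\alpha\beta$-swap. But $J(P_0,\bar P_0)<0$, so some list on the wire contains a third label. That variable cannot change in an $\alpha\beta$-swap. ∎

**Representing the Computation.** An *item* consists of a phase $p\in\mathbb Z_4$, a gate, and an assignment of bits to that gate and its predecessors which is consistent with the gate's function. Two items *conflict* in each of these cases:

1. They have the same phase and assign different bits to some gate.
2. Their phases differ by 2.
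3. One has phase $p$ and assigns a bit to the $j$-th output of $\mathrm{next}$, while the other has phase $p+1$ and assigns the opposite bit to the $j$-th input.

An item has reward $2^N$. It receives a further $2^j$ if its gate outputs the bit of $\mathrm{val}$ of weight $2^j$ and is assigned 1. Let $R(S)$ be the total reward of a set $S$ of items.

Let $S(p,y)$ consist of the $G$ items of phase $p$ that describe the computation on $y$. Its reward is $2^NG+\mathrm{val}(y)$. Every other conflict-free set within one phase has fewer than $G$ items, and hence has reward less than $2^NG$.

Each item $v$ gets a principal variable with bit $z_v$, read with $P_0$ in even phases and with $P_t$ in odd phases. Put $S=\{v:z_v=1\}$, and include $-R(S)$ in the energy. Add one more principal variable, with bit $\omega$ read with $P_0$.

Let $\Gamma$ exceed the total reward of all items by 2. Add the following *hard terms*.

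- For each item $v$, add $\Gamma z_v(1-\omega)$ if its phase is even, and $\Gamma z_v\omega$ if its phase is odd. Both are realizable because of the way $z_v$ is read.
- For each conflict, ordered arbitrarily as $(u,v)$, add a wire with bits $z_u=x_0,x_1,\dots,x_r=1-z_v$, and the terms $\sum_{j=1}^r\Gamma(r-j+1)\,x_{j-1}(1-x_j)$.

An allowed labelling is *feasible* if all hard terms vanish. In that case the bits along every wire are non-decreasing, and $S$ is conflict-free and lies within one phase.

**Steering the Wires.** Given such an $S$, let $p$ be its phase, with $p=0$ if $S$ is empty. Let $y'_j=1$ exactly when some item of $S$ assigns 1 to the $j$-th output of $\mathrm{next}$. Define the *target* $T=S(p+1,y')$. No item of $T$ conflicts with an item of $S$. A circuit of polynomial size, made of AND and NOT gates, computes $T$ from the bits $z_v$.

We implement this second circuit by *control variables*, each with one term.

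- A copy $x$ of an earlier bit $x'$ has the term $[x\ne x']$. Copying along the periodic sequence carries a bit to any list $P_j$, and also implements negation.
- A conjunction $x$ of distinct earlier variables $x',x''$, all read with $P_0$, has the term $x(3-2x'-2x'')$.

In addition, each inner variable $x$ of the wire for $(u,v)$ gets a term $[x\ne x']$. Here $x'$ is a control variable with the same list as $x$, which computes $[u\in T]$.

Order the control variables topologically, followed by the inner wire variables. Multiply the term of the $j$-th variable by $8^{-j}$. These *light terms* vary by at most $4/7$ in total. The whole construction has polynomial size.

### 4.2 Properties of the Construction

A *transfer* moves a set of variables from one common label to another. Every transfer is both a swap and an expansion, and every change of a single variable is a transfer.

**Lemma 8.** *If no transfer lowers the energy, then $S=S(p,y)$ for some phase $p$ and some fixed point $y$.*

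*Proof.* Changes of single variables remove forbidden labels, so the labelling is allowed. Suppose that the $j$-th hard term of a wire is positive, with $j<r$. Setting $x_j=1$ lowers the hard terms by at least $\Gamma$. Every other hard term contains a factor $z_v$, and setting $z_v=0$ removes it without increasing any hard term. By the choice of $\Gamma$, the labelling is feasible.

Correcting the $j$-th control variable gains at least $8^{-j}$ in its own term, and loses at most $2\sum_{i>j}8^{-i}<8^{-j}$ in later terms. Hence all control variables are correct.

Consider the wire for $(u,v)$. If $u\in T$, then $v\notin S$, so $x_r=1$. All inner bits then equal 1, since otherwise changing the last inner zero would preserve feasibility and lower a light term. If $v\in T$, then $u$ lies in neither $S$ nor $T$. All inner bits then equal 0, by the same argument applied to the first inner one. If neither item is in $T$, the wire is satisfied once $z_u=z_v=0$.

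We can therefore replace $S$ by $T$, and set $\omega$ to match, without losing feasibility. This is a single transfer, because $S$ and $T$ have opposite parity. If $p$ is even, every changed variable goes from $\beta$ to $\alpha$. If $p$ is odd, every changed variable goes from $\alpha$ to $\beta$.

The rewards are integers and the light terms vary by less than 1. Since the transfer does not lower the energy, $R(S)\ge R(T)\ge2^NG$. It follows that $S=S(p,y)$ and $T=S(p+1,\mathrm{next}(y))$, with $\mathrm{val}(y)\ge\mathrm{val}(\mathrm{next}(y))$. So $y$ is a fixed point. ∎

**Lemma 9.** *Start from a feasible labelling with $S=S(p,y)$. A swap or expansion that does not increase the energy leads to a feasible labelling with item set $S'=S(p',y')$, where $y'\in\{y,\mathrm{next}(y)\}$.*

*Proof.* Feasibility is preserved by the choice of $\Gamma$. Also $R(S')\ge R(S)$, so $S'=S(p',y')$ with $\mathrm{val}(y')\ge\mathrm{val}(y)$.

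If an item of $S$ conflicted with an item of $S'$, their wire would change from all ones to all zeros or conversely. Lemma 7 excludes this. Hence $p'\ne p+2$. If $p'=p$, then $y'=y$. If $p'=p+1$, then $y'=\mathrm{next}(y)$. If $p'=p-1$, then $y=\mathrm{next}(y')$, and $\mathrm{val}(y')\ge\mathrm{val}(y)$ forces $y'=y$. ∎

**Proof of Theorem 3(b) and (c).** Lemma 8 gives PLS-hardness for both kinds of stability. Membership in PLS follows from the st-MINCUT constructions of [1].

Given $y_0$, start with $S=S(0,y_0)$ and $\omega=1$, and set the inner bits of each wire equal to its first bit. This labelling is feasible. By Lemmas 8 and 9, every descent to a stable labelling visits the whole orbit of $y_0$ and ends at its fixed point.

A binary counter has an orbit of length $2^N$, which gives the bound on the number of moves. For PSPACE-hardness, let $y$ consist of a configuration of a polynomial-space machine and a step counter, and let $\mathrm{val}$ be the counter. The map $\mathrm{next}$ advances both until the counter is full, leaving halting configurations unchanged. With a sufficiently long counter, of polynomially many bits, the fixed point reveals whether the machine accepts. ∎

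### 4.3 Truncated Convex Models

**Proof of Corollary 4(a).** Put $e=\min\{d,M\}$. If $e$ is convex on the stated range, then $J\ge0$ on any two increasing pairs. No increasing pair then has positive $J$ with a decreasing pair, so there is no twist.

Otherwise, $2e(j)>e(j-1)+e(j+1)$ for some $1\le j\le h-2$. Consider the sequence

$$(0,1),\quad(0,j+1),\quad(j,j+1),\quad(1,0).$$

The first two values of $J$ both equal $e(1)+e(j+1)-e(j)>0$. The third equals $2e(j)-e(j-1)-e(j+1)>0$. So the sequence is a twist. ∎

**Proof of Corollary 4(b).** Place a three-label Potts energy on the labels $0,L,2L$ and divide its weights by $M$. Shift the unary potentials to be non-negative, and give all other labels a sufficiently large cost. A labelling that uses one of these other labels is improved by the move on $[0,L-1]$, and no accepted move introduces one into a labelling that has none.

An interval of $L$ labels contains at most one of $0,L,2L$. The algorithm of [10] rejects moves that increase the energy. Its run is therefore a descent by expansions of the Potts energy.

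Now take $\alpha\in\{0,L,2L\}$ and the interval $[\alpha,\alpha+L-1]$. Consider cuts that give each variable either $\alpha$ or its old label. For an edge $(a,b)$, the arcs in equations (6) and (7) of [10] charge $w_{ab}d(L)/2$ for each end labelled $\alpha$, by telescoping. With the remaining arcs of [10, §2.1], the total charge is $w_{ab}d(L)$ plus

- $0$, if both ends receive $\alpha$;
- $w_{ab}M$, if exactly one does;
- the current pairwise cost, if neither does.

The minimum cut is thus an optimal $\alpha$-expansion, so the algorithm terminates only at expansion-stable labellings. The three-label Potts model is twisted by part (a). The claims now follow from Theorems 1(a) and 3(b). ∎

## 5 Discussion

We have shown that $\alpha$-expansion can take exponential time on the three-label Potts model over a uniform 4-connected grid. On general graphs, the difficulty belongs to the stopping condition itself. Unless every problem in PLS is solvable in polynomial time, no efficient method can always find a swap-stable or expansion-stable labelling for any twisted semi-metric.

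These results concern exact convergence. The slow descents of Section 3 make very small improvements, and they do not contradict approximation guarantees obtained by stopping early, such as that of [5]. They show that a polynomial bound on the running time requires early stopping or a further restriction on the input, such as bounded precision.

Two questions remain open. Theorem 3 uses non-planar graphs, and we do not know whether PLS-hardness holds on 4-connected grids. Theorem 2 lets the initial labelling depend on the noise, and we do not know whether $\alpha$-expansion from a fixed labelling has polynomial smoothed complexity.
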